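# Uniform Convergence of Quantile Partial Correlation via Counting Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable screening by quantile partial correlation rests on an exponential inequality of Ma, Li, and Tsai (2017) for the difference between the sample and population correlations. We give a short proof of that inequality. A deterministic lemma shows that, apart from the interpolated observations, a quantile regression fit changes the signs of at most twice as many errors as lie in a narrow band around zero. The hypothesis of the lemma follows from Hoeffding's inequality for finitely many fixed averages. Neither a convergence rate for the quantile regression coefficients nor an empirical process bound is needed. The proof covers the whole parameter range of the original theorem and removes one of the two terms in its bound. A small addition makes the bound hold simultaneously over all conditional sets of the permitted size.

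**Keywords:** Hoeffding's inequality; Quantile partial correlation; Residual signs; Sure screening

## 1. Introduction

When predictors far outnumber observations, it is common to discard most of them before fitting a model. Fan and Lv (2008) ranked predictors by marginal correlation, and He, Wang, and Hong (2013) developed marginal screening for conditional quantiles. Because a marginal ranking can be misled by dependence among the predictors, Ma, Li, and Tsai (2017), henceforth MLT, ranked them by the quantile partial correlation of Li, Li, and Tsai (2015).

Let $q_j$ be the quantile partial correlation between the response and the $j$th of $p$ predictors, given the predictors in a set $S_j$. Let $\hat q_j$ be its estimate from $n$ observations, and put $r_n=\max_j|S_j|$. Suppose that $0<\kappa<1/2$ and $r_n=Cn^\omega$ with $0\le\omega<\min(1-2\kappa,2\kappa)$. The main result of MLT, their Theorem 1, states that for each $C_1>0$ there are positive constants $C_2,C_3,C_2^*,C_3^*$ such that, for large $n$,

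$$
P\Big(\max_{j\le p}|\hat q_j-q_j|\ge C_1r_n^{1/2}n^{-\kappa}\Big)
\le p\,r_n^2\Big\{C_2^*\exp(-C_2n^{1-2\kappa}/r_n)+C_3^*\exp(-C_3n/r_n^2)\Big\}. \tag{1}
$$

Their sure screening theorem and their bound on the selected model size are short consequences of this result and its version for a single predictor.

The difficulty is that $\hat q_j$ depends on the signs of quantile regression residuals, which are discontinuous functions of a fitted vector of growing dimension. MLT use four lemmas, proved in a supplement. These bound the least squares coefficients, the quantile regression coefficients, the numerator of $\hat q_j$ with both estimates inserted, and the residual variance. Chen and Lee (2024) followed the same procedure in extending the theory to time series. They report minor errors in the original proof. Their revised statement for independent data requires $\kappa<1/4$ and has a second term of order $p\exp(-Cn^{1-4\kappa})$. Xia and Li (2018) studied screening with a related copula-based coefficient.

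We prove (1) in the full range $0<\kappa<1/2$ by counting the changed signs directly. The count comes from the optimality of the fit along a single line segment, and it does not require the fit to be close to its target. The only probability inequality used is Hoeffding's, with a union bound.

Several earlier ideas lie behind the argument. The hypothesis of our counting lemma is a weighted form of the null space type conditions used for $\ell_1$ regression with corrupted responses (Candès and Tao 2005; Karmalkar and Price 2018). The closest argument we know is that of Gao and Lafferty (2020, Theorem 3.1). They compare a linear score term with the $\ell_1$ contribution of noiseless observations, and use an empirical process bound to obtain exact recovery. For the Huber loss, d'Orsi, Novikov, and Steurer (2020) obtain curvature from the observations with small errors. Portnoy and Koenker (1997) exploit, for computation, the fact that observations outside a band tend to keep their signs. Fractional sign indicators are familiar from regression rank scores (Gutenbrunner and Jurečková 1992). What we add is the count in Lemma A.1 and the conditional averaging that makes it applicable to continuous errors in a possibly misspecified regression.

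Section 2 fixes notation, Section 3 states the results, and Section 4 discusses the method. The Appendix contains complete proofs.

## 2. Quantile Partial Correlation

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_p)^T$ and $Y$ has a conditional density given $\mathbf X$. Fix $\tau\in(0,1)$, and put
$$\psi(u)=\tau-I(u<0),\qquad \rho(u)=u\psi(u).$$
We write $\mathbb E_n$ for a sample average and $\|g\|_n^2=\mathbb E_n g^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

*Population version.* Consider a pair $(j,S)$ with $j\notin S$. Let $Z=(1,\{X_k:k\in S\})^T$, which has dimension $d=|S|+1$. Let $\pi^0$ minimize $E\{\rho(Y-Z^T\pi)-\rho(Y)\}$, and let $\vartheta^0$ minimize $E(X_j-Z^T\vartheta)^2$. The errors
$$e=Y-Z^T\pi^0,\qquad U=X_j-Z^T\vartheta^0$$
satisfy the first-order conditions
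$$E\{\psi(e)Z\}=0,\qquad E(UZ)=0. \tag{2}$$
We do not assume that $Z^T\pi^0$ is a conditional quantile of $Y$. The quantile partial correlation is
$$q(j,S)=\frac{\phi}{\sigma\sqrt{\tau(1-\tau)}},\qquad \phi=E\{\psi(e)U\},\quad \sigma^2=EU^2 .$$

*Sample version.* Let $\hat\pi$ and $\hat\vartheta$ be any minimizers of the corresponding sample criteria, with residuals $\hat e_i=Y_i-Z_i^T\hat\pi$ and $\hat U_i=X_{ij}-Z_i^T\hat\vartheta$. With the convention $0/0=0$, define
$$\hat q(j,S)=\frac{\hat\phi}{\hat\sigma\sqrt{\tau(1-\tau)}},\qquad \hat\phi=\mathbb E_n\{\psi(\hat e)\hat U\},\quad \hat\sigma=\|\hat U\|_n .$$
For given conditional sets $S_1,\dots,S_p$, we abbreviate $q_j=q(j,S_j)$ and $\hat q_j=\hat q(j,S_j)$.

## 3. Theoretical Properties

Every pair $(j,S)$ under consideration is assumed to satisfy the following conditions, with a common constant $K\ge1$.

**(A1)** On $[-1/K,1/K]$, the conditional density $f(\cdot\mid\mathbf X)$ of $e$ takes values in $[1/K,K]$.

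**(A2)** The variable $U$ and the coordinates of $Z$ are bounded by $K$ in absolute value. Moreover, $\lambda_{\min}\{E(ZZ^T)\}\ge1/K$ and $\sigma^2\ge1/K$.

These conditions hold in the setting of MLT. Their Condition (C1) asks that the density be Lipschitz and positive near $Z^T\pi^0$. We read its constants, including the lower bound, as uniform; Chen and Lee (2024, Assumption 3.4) state such bounds explicitly. Some uniformity is necessary, as Remark 2 explains. The upper bound in (A1) follows because a density that is $L$-Lipschitz on an interval of length $a$ is at most $1/a+La$ there.

The first three bounds in (A2) follow from their Condition (C2). The lower bound on $\sigma^2$ is the one they use to derive their equation (A.4). It also follows from their eigenvalue condition applied to $S\cup\{j\}$. We do not need their bounds on $|Z^T\pi^0|$ and $\|\mathbb E_n(ZX_j)\|$.

**Theorem 1.** *Let $S_1,\dots,S_p$ be nonrandom sets of size at most $r$, where $r$ is a positive integer, and assume (A1) and (A2). There is a constant $c>0$, depending only on $K$ and $\tau$, such that for all $n\ge1$, $0<t\le1$, and $J\subset\{1,\dots,p\}$,*
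$$P\Big(\max_{j\in J}|\hat q_j-q_j|\ge t\Big)\le56\,|J|\,r^2\exp(-cnt^2/r^2). \tag{3}$$

*Remark 1.* Take $J=\{1,\dots,p\}$, $r=r_n$, and $t=C_1r_n^{1/2}n^{-\kappa}$. Since $\omega<2\kappa$, we have $t\le1$ for large $n$. The right side of (3) is then
$$56\,p\,r_n^2\exp(-cC_1^2n^{1-2\kappa}/r_n).$$
This proves (1) for every $C_1>0$ and all the stated values of $\kappa$ and $\omega$. The second term in (1) can be omitted.

*Remark 2.* The lower bound in (A1) can be weakened. Under the Lipschitz and eigenvalue conditions of MLT, it suffices that the smallest eigenvalue of the population Hessian $E\{f(0\mid\mathbf X)ZZ^T\}$ be bounded away from zero. On the other hand, (1) is false if the density is merely positive, with no uniformity of any kind. Both claims are verified at the end of the Appendix.

The screening guarantees follow at once. Let $\mathcal M_*$ be the set of relevant predictors, and let $\widehat{\mathcal M}_\nu=\{j:|\hat q_j|\ge\nu\}$ for a threshold $0<\nu\le1$.

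**Corollary 1.** *Assume the conditions of Theorem 1. If $\min_{j\in\mathcal M_*}|q_j|\ge2\nu$, then*
$$P(\mathcal M_*\subset\widehat{\mathcal M}_\nu)\ge1-56\,|\mathcal M_*|\,r^2\exp(-cn\nu^2/r^2).$$
*With or without this signal condition,*
$$P\Big(|\widehat{\mathcal M}_\nu|\le\frac2\nu\sum_{j=1}^p|q_j|\Big)\ge1-56\,p\,r^2\exp\{-cn\nu^2/(4r^2)\}.$$

Taking $\nu$ proportional to $r_n^{1/2}n^{-\kappa}$ recovers Theorem 2 and Proposition 1 of MLT.

The proof in MLT, like that of Theorem 1, takes a union bound over one conditional set for each predictor. Screening algorithms choose these sets from the data. The next result allows this, using the upper eigenvalue bound that is also part of their Condition (C2).

**Theorem 2.** *Let $r$ be a positive integer, and let $\mathcal F$ be the family of all pairs $(j,S)$ with $|S|\le r$ that satisfy (A1), (A2), and $\lambda_{\max}\{E(ZZ^T)\}\le K$. There is a constant $c'>0$, depending only on $K$ and $\tau$, such that for all $n\ge1$ and $0<t\le1$,*
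$$P\Big(\max_{(j,S)\in\mathcal F}|\hat q(j,S)-q(j,S)|\ge t\Big)\le36\,p\exp(-c'nt^2/r^2).$$

Thus (1) also holds when the pairs $(j,S_j)$ are selected from $\mathcal F$ using the data, with $q_j$ evaluated at the selected set.

## 4. Discussion

An argument through the coefficients has two tasks. It must locate $\hat\pi$ in a neighborhood of $\pi^0$, and it must then control the signs throughout that neighborhood. Lemma A.1 replaces both by three elementary cases.

The reason it works is a balance of first-order terms. Each sign change outside the band $|e|\le h$ costs at least $h$ in the optimality inequality, while each observation inside the band can offset at most $h$. The remaining linear term is dominated by a weighted $\ell_1$ norm over the band. Verifying this domination involves only one sample mean vector and one sample Gram matrix, neither of which depends on the fit.

The lemma is deterministic and does not involve the multiplier $U$. It may therefore be useful for other statistics built from residual signs, and for dependent data. We do not claim that the dependence on $r$ in (3) is optimal, and we do not revisit the separate result of MLT on the extended Bayesian information criterion. Our comparison with earlier proofs is based on the main texts of MLT and of Chen and Lee, and takes no position on the errors that the latter report.

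## Appendix

We first prove the counting lemma, and then the results of Section 3. The lemma and the proof of Theorem 1 make up the whole proof of (1). They use one outside result, the inequality of Hoeffding (1963): for independent copies of a variable $\xi$ with $|\xi|\le L$,
$$P(|\mathbb E_n\xi-E\xi|>x)\le2\exp\{-nx^2/(2L^2)\},\qquad x>0.$$

**Lemma A.1.** *Let $e_1,\dots,e_n$ be real numbers and let $h>0$. Let $b_i\in[0,1]$ satisfy $b_i=I(e_i<0)$ whenever $|e_i|>h$, and put $w_i=\min(b_i,1-b_i)$. Suppose that $v$ minimizes $\sum_i\rho(e_i-v_i)$ over a linear subspace of $\mathbb R^n$, and that*
$$\sum_i(\tau-b_i)v_i\le\sum_iw_i|v_i|. \tag{A.1}$$
*Then*
$$\#\{i:\psi(e_i-v_i)\ne\psi(e_i)\}\le2\,\#\{i:|e_i|\le h\}+\#\{i:e_i=v_i\}.$$

*Proof.* Fix $s\in(0,1)$, and put $u_i=sv_i$ and $a_i=I(e_i<u_i)$. The number $\tau-a_i$ is a subgradient of $\rho$ at $e_i-u_i$. The optimality of $v$ therefore gives
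$$0\le\sum_i\{\rho(e_i-u_i)-\rho(e_i-v_i)\}\le(1-s)\sum_i(\tau-a_i)v_i .$$
Hence $\sum_i(\tau-a_i)u_i\ge0$. Subtracting this from $s$ times (A.1) yields
$$\sum_iD_i\le0,\qquad\text{where } D_i=(a_i-b_i)u_i-w_i|u_i| .$$
There are three cases.

1. Suppose $|e_i|>h$. Then $w_i=0$, and $D_i=0$ if $a_i=b_i$. If $a_i\ne b_i$, then either $h<e_i<u_i$ or $u_i\le e_i<-h$, so $D_i=|u_i|>h$.
2. Suppose $|e_i|\le h<|u_i|$. Then $a_i=I(u_i>0)$, so $(a_i-b_i)u_i$ equals $(1-b_i)|u_i|$ or $b_i|u_i|$. Thus $D_i\ge0$.
3. Suppose $|e_i|\le h$ and $|u_i|\le h$. Since $|a_i-b_i|+w_i\le1$, we have $D_i\ge-h$.

Let $N=\#\{i:|e_i|\le h\}$. Since $\sum_iD_i\le0$, at most $N$ indices with $|e_i|>h$ have $a_i\ne I(e_i<0)$. So at most $2N$ indices do in all. Finally, choose $s$ so close to $1$ that $a_i=I(e_i<v_i)$ whenever $e_i\ne v_i$. ∎

**Proof of Theorem 1.** Fix a pair $(j,S)$, and set
$$h=\frac{t\sqrt{\tau(1-\tau)}}{11K^3}\le\frac1K,\qquad \eta=\frac h{2K^3}.$$
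We show that
$$P(|\hat q-q|\ge t)\le14d^2\exp\{-nh^2/(8K^{10}d^2)\}. \tag{A.2}$$
Since $d\le2r$, a union bound over $J$ then gives (3). We may assume $d/n\le h$, because otherwise the right side of (A.2) exceeds one.

*Step 1: average the sign inside the band.* Put
$$B=I(|e|\le h),\qquad \alpha_-=P(-h\le e<0\mid\mathbf X),\qquad \alpha_+=P(0\le e\le h\mid\mathbf X),$$
and define
$$b=I(e<-h)+B\,\frac{\alpha_-}{\alpha_-+\alpha_+},\qquad w=\min(b,1-b).$$
Then $E(b\mid\mathbf X)=P(e<0\mid\mathbf X)$ and $E(w\mid\mathbf X)=\min(\alpha_-,\alpha_+)\ge h/K$. By (2), (A1), and (A2),
$$E\{(\tau-b)Z\}=0,\qquad \lambda_{\min}\{E(wZZ^T)\}\ge h/K^2=2K\eta,\qquad EB\le2Kh. \tag{A.3}$$

*Step 2: apply Hoeffding's inequality.* Let $\mathcal E$ be the event on which $\|\mathbb E_n\xi-E\xi\|$ is at most

- $\eta$ for the scalars $\xi=B,\ \psi(e)U,\ U^2$;
- $\eta/\sqrt d$ for the mean-zero vectors $\xi=(\tau-b)Z,\ UZ$;
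- $\eta$ for the matrices $\xi=wZZ^T,\ ZZ^T$.

These objects have $3+2d+2d^2\le7d^2$ entries, each bounded by $K^2$. The event $\mathcal E$ occurs if the sample average of every entry is within $\eta/d$ of its mean. By Hoeffding's inequality, $P(\mathcal E^c)$ is at most the right side of (A.2). It remains to show that $|\hat q-q|<t$ almost surely on $\mathcal E$.

*Step 3: count the sign changes.* For every unit vector $\delta$ we have $|Z^T\delta|\le K\sqrt d$. On $\mathcal E$, (A.3) therefore gives
$$\mathbb E_n\{w|Z^T\delta|\}\ge\frac{\mathbb E_n\{w(Z^T\delta)^2\}}{K\sqrt d}\ge\frac{2K\eta-\eta}{K\sqrt d}\ge\frac\eta{\sqrt d}\ge\mathbb E_n\{(\tau-b)Z^T\delta\}.$$
By homogeneity, (A.1) holds for $v_i=Z_i^T(\hat\pi-\pi^0)$. This vector minimizes $\sum_i\rho(e_i-v_i)$ over the column space of the design, and $e_i-v_i=\hat e_i$.

Almost surely, at most $d$ residuals vanish. Indeed, given the predictors, any $d+1$ responses have a joint density, while their possible fitted values form a proper subspace of $\mathbb R^{d+1}$. Lemma A.1 now yields
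$$\mathbb E_n|\psi(\hat e)-\psi(e)|\le2\,\mathbb E_nB+d/n\le4Kh+2\eta+h\le6Kh. \tag{A.4}$$

*Step 4: form the ratio.* Write $\hat U=U-g$, where $g=Z^T\gamma$ and $\gamma=\hat\vartheta-\vartheta^0$. On $\mathcal E$ we have $\lambda_{\min}\{\mathbb E_n(ZZ^T)\}\ge1/(2K)$. The least squares normal equations give
$$\|g\|_n^2=\gamma^T\mathbb E_n(UZ)\le\eta\|\gamma\|\le\eta\sqrt{2K}\,\|g\|_n ,$$
so $\|g\|_n\le h$. Using (A.4) and $|\psi|\le1$, we obtain
$$|\hat\phi-\phi|\le K\,\mathbb E_n|\psi(\hat e)-\psi(e)|+\|g\|_n+\eta\le8K^2h,$$
$$|\hat\sigma-\sigma|\le\|g\|_n+\big|\|U\|_n-\sigma\big|\le h+\eta/\sigma\le2h .$$
By the Cauchy–Schwarz inequality, $R=\hat\phi/\hat\sigma$ satisfies $|R|\le1$, and $\hat\phi=R\hat\sigma$ even when $\hat\sigma=0$. Therefore
$$\Big|R-\frac\phi\sigma\Big|=\frac{|R(\sigma-\hat\sigma)+\hat\phi-\phi|}{\sigma}\le10K^3h<t\sqrt{\tau(1-\tau)} .$$
That is, $|\hat q-q|<t$. ∎

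**Proof of Corollary 1.** For the first claim, apply (3) with $J=\mathcal M_*$ and $t=\nu$. For the second, apply it with $J=\{1,\dots,p\}$ and $t=\nu/2$. Outside the exceptional event, every $j\in\widehat{\mathcal M}_\nu$ has $|q_j|\ge\nu/2$. ∎

**Proof of Theorem 2.** Only the bound on $P(\mathcal E^c)$ in Step 2 changes. We use two standard facts.

First, the unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ of at most $9^d$ points such that
$$\|x\|\le2\max_{\delta\in\mathcal N}|\delta^Tx|,\qquad \|A\|\le2\max_{\delta\in\mathcal N}|\delta^TA\delta|$$
for all vectors $x$ and symmetric matrices $A$ (Vershynin 2012, Lemmas 5.2–5.4). Second, if $|\xi|\le L$ and $E\xi^2\le V$, Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Chapter 2) gives
$$P(|\mathbb E_n\xi-E\xi|>x)\le2\exp\{-nx^2/(2V+4Lx/3)\}.$$

Consider the three scalars of Step 2, together with
$$\sqrt d\,(\tau-b)Z^T\delta,\qquad \sqrt d\,UZ^T\delta,\qquad w(Z^T\delta)^2,\qquad (Z^T\delta)^2\qquad(\delta\in\mathcal N).$$
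The event $\mathcal E$ occurs if all their sample averages are within $\eta/2$ of their means. There are at most $7\cdot9^d$ such variables. Each satisfies $|\xi|\le K^2d$ and $E\xi^2\le K^4d$, because $|Z^T\delta|\le K\sqrt d$ and $E(Z^T\delta)^2\le K$.

Put $\ell=r+1$ and $c_0=1/(64K^{10})$. Bernstein's inequality and Steps 3 and 4 give, for each pair in $\mathcal F$,
$$P(|\hat q-q|\ge t)\le14\cdot9^\ell\exp(-c_0nh^2/\ell).$$
As before, this bound is trivial when $d/n>h$.

A pair is determined by listing $j$ and then the elements of $S$, padded to length $\ell$ with copies of $j$. Hence $|\mathcal F|\le p^\ell$. Since $14\le4^\ell$, the probability in the theorem is at most
$$\min(1,y^\ell)\le y,\qquad\text{where } y=36\,p\exp(-c_0nh^2/\ell^2).$$
The result follows from $\ell\le2r$. ∎

**Verification of Remark 2.** The lower bound on $f$ was used only for the eigenvalue inequality in (A.3). Suppose instead that $f(\cdot\mid\mathbf X)$ is $L$-Lipschitz on a fixed neighborhood of zero, that $\lambda_{\min}[E\{f(0\mid\mathbf X)ZZ^T\}]\ge\mu>0$, and that $\lambda_{\max}\{E(ZZ^T)\}\le M$. For small $h$ we have $\min(\alpha_-,\alpha_+)\ge hf(0\mid\mathbf X)-Lh^2/2$, and so
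$$\lambda_{\min}\{E(wZZ^T)\}\ge\mu h-LMh^2/2\ge\mu h/2 .$$
Thus (A.3) holds after enlarging $K$.

For the second claim, let $\tau=1/2$ and $\epsilon=n^{-2}$. Let $W$ be uniform on $\{\pm1,\pm\epsilon\}$, and let $G$ be an independent standard normal variable. Put $Y=G$ if $|W|=1$, and $Y=\lambda G$ otherwise, where $0<\lambda\le1$. Consider the two predictors $X_\pm=I(W=\pm\epsilon)$, each with $Z=(1,W)^T$. Then $\pi^0=0$, both population correlations vanish, and (A2) and Condition (C2) of MLT hold with absolute constants. Replacing $Y$ by $Y/\lambda$ changes no correlation and makes the conditional density everywhere positive and $1$-Lipschitz.

Consider first the limiting sample with $\lambda=0$. With probability tending to one, the design has full rank and the unique sample median is zero. A minimizer with zero slope must then be $(0,0)$. Its optimality requires
$$\Big|\sum_{i:|W_i|=1}W_i\operatorname{sign}(G_i)\Big|\le n\epsilon<1,$$
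an event whose probability tends to zero. So, with probability tending to one, the compact set of minimizers contains no point with zero slope.

For such a sample, the fitted slopes stay bounded away from zero as $\lambda\downarrow0$. For small $\lambda$, one of the fitted values at $W=\pm\epsilon$ therefore exceeds $\lambda\max_i|G_i|$ in absolute value. We can thus choose $\lambda=\lambda_n>0$ so that, with probability tending to one, all residuals in one of these two groups have the same sign.

For that group, $|\mathbb E_n\{\psi(\hat e)X_\pm\}|=1/8+o_P(1)$. Optimality, with at most two zero residuals, gives $\mathbb E_n\{\psi(\hat e)Z\}=O(1/n)$. Also $\hat\vartheta=O_P(1)$ and $\hat\sigma\le1/2$. Hence $\max_\pm|\hat q_\pm|\ge1/2-o_P(1)$, whereas (1) with $r_n=1$ and fixed $p$ would force convergence to zero. ∎
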